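\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Belief Propagation and Gapped Phases of Tensor Network States:\\ An Exact Characterization of Uniform Loop Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belief propagation (BP) with cluster corrections contracts a tensor network efficiently when its loop corrections decay. We determine which quantum states admit a uniform version of this condition, in which loops and open strings decay at a fixed rate for all regions and all positive observables. On a lattice of any fixed dimension, and up to product ancillas, a state has an exact PEPS representation with constant cell size, constant bond dimension and uniform loop decay at or above a threshold rate \emph{if and only if} it is the endpoint of a locally gapped path. This is a path of shallow invertible circuits, such as injective PEPS, which starts at a unitary circuit and whose parent Hamiltonians stay gapped on open boxes. Given the path, the representation can be computed in linear time, its decay rate can be made arbitrarily large, and message passing converges to a unique positive fixed point. Norms and local observables are then computable to inverse-polynomial accuracy in polynomial time. For the Ising PEPS such a representation exists exactly when $\beta<\beta_c$, which includes the regime where BP on the original tensors selects the wrong phase. For the toric code on a torus none exists. The construction changes the tensors, and its constants are large. It rests on showing that a locally gapped path can be traversed \emph{exactly} by a finite-depth circuit of nearly unitary gates.
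\end{abstract}
\maketitle

\section{Introduction}

Projected entangled pair states (PEPS) describe many-body wavefunctions with a number of parameters linear in the volume. Extracting predictions from them requires contracting a network with loops, which is hard in the worst case \cite{Schuch07}, even for injective tensors \cite{Harley}. Belief propagation (BP) avoids this cost by treating the network as if it were a tree \cite{Alkabetz,Gauging}. Its error is described exactly by a series over loops \cite{Chertkov,Evenbly}, and the logarithm of that series converges when the loop weights decay fast enough \cite{MidhaZhang}.

Midha, Sommers, Tindall and Abanin \cite{MSTA} gave this condition a physical meaning. They showed that decay of loops, together with decay of the open strings created by an observable, implies exponential clustering. The expansion therefore cannot be valid at a critical point. They associate loop decay with gapped phases, but they also point out two obstacles to a converse. Small correlations may come from cancellations between large loops. Message passing may also converge to a fixed point in the wrong phase, as it does in a ``confusion regime'' on the disordered side of the Ising transition.

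This leaves open which states BP can treat, a question also posed in the recent review \cite{Review}. The known sufficient conditions are perturbative: Ref.~\cite{Locality} proves loop decay and convergence of message passing when every tensor is close to an isometry from its bonds to its physical leg. Beyond that regime, loop decay depends on the tensors and not only on the state. For example, short virtual loops that carry no physical information have weights of order one, and they survive blocking \cite{GuWen}. A statement about states must therefore allow the representation to change.

We show that with this freedom, and with the decay required uniformly over regions and positive observables, the question has an exact answer. Suppose a state is reached from a trivial one along a path of shallow invertible circuits whose parent Hamiltonians remain gapped on open boxes. Then it has an exact PEPS representation of constant bond dimension with uniform loop decay at any prescribed rate, around a unique and attracting positive fixed point (Theorem~\ref{thm:suff}). The gap may be any positive constant. For injective PEPS the path can be replaced by a strong form of clustering (Theorem~\ref{thm:mix}). Conversely, uniform loop decay at a threshold rate produces such a path after adding ancillas (Theorem~\ref{thm:nec}). It thus implies a spectral gap and excludes locally indistinguishable ground states. Theorem~\ref{thm:equiv} states the resulting equivalence.

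Several ingredients are known. Quasi-adiabatic continuation \cite{HastingsWen,BMNS} \emph{approximates} states of the trivial phase by shallow circuits. This gives algorithms for local observables that are quasi-polynomial in the accuracy in general dimension \cite{Osborne,Huang}, as do gap assumptions on partial PEPS \cite{SBE,Harley}. Shallow circuits are isometric tensor networks \cite{Zaletel,Soejima}. Changing one tensor at a time is a standard way to prepare states \cite{Ge,Brandao}, and local indistinguishability is known to control deformations of PEPS \cite{Robust}. For classical spins, strong mixing yields convergent block expansions \cite{DS,OP}. Our new step is to remove the approximation error altogether by giving up a little unitarity. What remains is a weak perturbation of an isometric network, on which we control BP with estimates that do not depend on the bond dimension.

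Section~\ref{sec:setup} fixes the definitions. Sections~\ref{sec:suff} and \ref{sec:nec} treat the two directions, Section~\ref{sec:ising} applies them to the Ising PEPS, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Tensor network expansions and gapped paths}\label{sec:setup}

\subsection{Setup and notation}

Let $V$ be a box or a torus in $\nu$ dimensions with $N$ sites, and let $B_r(v)$ be the $\ell^\infty$ ball of radius $r$. Each site holds a bounded number of qudits of bounded dimension. All statements concern families of states on such lattices, and \emph{constant} means the same for every member of the family. \emph{Adding ancillas} means appending a bounded number of qudits per site in the state $\ket0$.

Cut each coordinate direction into intervals with lengths in $[L,2L)$, leaving a side shorter than $L$ whole. Products of these intervals are \emph{$L$-cells}. Joining cells that touch gives a graph $G$ of degree at most $\Delta=3^\nu-1$, which has a proper coloring with $q=3^\nu$ colors. Cells that are not adjacent are more than $L$ apart.

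A \emph{representation} of $\psi$ is a PEPS on $G$ that equals $\psi$ exactly, up to a scalar. The physical leg of the tensor $T_x$ consists of the qudits in cell $x$. Bonds may have dimension one. The representation is \emph{bounded} if $L$ and the bond dimension $D$ are constants. An ordinary square-lattice PEPS is the case $L=1$.

\subsection{Belief propagation fixed points}

Messages $\mu_{x\to y}$ are nonzero positive semidefinite operators on the bonds. To update $\mu_{x\to y}$, contract $T_x$ and $\overline{T_x}$ with all messages entering $x$ except the one from $y$. A \emph{positive fixed point} is a set of messages that the update reproduces up to positive factors, and in which the two messages on each bond have nonzero overlap. We do not distinguish fixed points that differ by rescaling.

Normalize these overlaps to one. Rescale each tensor so that its contraction with all incoming messages is one. On each edge $e$ of the norm network, the two messages then form a rank-one projector $\Pi_e$. Its complement $\Pi_e^\perp=1-\Pi_e$ is the \emph{excitation} of that edge.

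\subsection{Uniform loop decay}

For a set $A$ of cells, define $\psi_A$ by contracting the tensors in $A$ along the bonds inside $A$. On each bond leaving $A$, insert the square root of the incoming message, and count the open index as part of the physical leg of its endpoint in $A$. Write
\[
Z_A(O)=\bra{\psi_A}O\ket{\psi_A},\qquad Z_A=Z_A(1),\qquad \ev{O}_A=Z_A(O)/Z_A,\qquad Z_\emptyset=1 .
\]
Thus $Z_A(O)$ is the BP value of $O$ when $A$ is treated as a single vertex.

Let $F$ be a set of edges, none of which has both ends in $A$, and let $V(F)$ be its set of endpoints. Define $Z_{A,F}(O)$ as the norm network with $O$ inserted, with the identity on edges inside $A$, with $\Pi^\perp$ on $F$, and with $\Pi$ on all other edges.

\begin{defn}[Uniform $c$-decay]\label{def:decay}
A positive fixed point has uniform $c$-decay with buffer $\kappa$ if
\begin{equation}\label{eq:decay}
|Z_{A,F}(O)|\le e^{-c|F|}\,Z_A(O)
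\end{equation}
for all such $A$ and $F$, and all $O\ge0$ acting on cells of $A$ at graph distance greater than $\kappa$ from $V(F)$.
\end{defn}

For $A=\emptyset$ this is the loop decay of Refs.~\cite{MidhaZhang,MSTA}. For $A\neq\emptyset$ it is decay of strings ending on $A$, normalized by the BP value of the observable as in the ratio expansion of Ref.~\cite{MSTA}. We require more than that reference does in two ways: one constant serves for all $A$ and $O$, and $O$ may act on open bonds. Closed loops alone cannot characterize a phase, since a GHZ state written on a spanning tree has no loops at all.

\subsection{Locally gapped paths}

A \emph{circuit state} is $\psi=Q\ket0$, where $Q$ consists of $p$ layers of invertible gates $Q_g$. Gates in one layer have disjoint supports of diameter at most $w$, and $\|Q_g^{\pm1}\|\le J$. Here $p,w,J$ are constants. For each qudit $i$, and each set $\Lambda$ of qudits, put
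\begin{equation}\label{eq:parent}
a_i=Q\,(1-\ket0\bra0_i)\,Q^{-1},\qquad H_\Lambda=\sum_{i\in\Lambda}a_i^\dagger a_i .
\end{equation}
The $a_i$ are commuting idempotents of range at most $\ell_0=wp$. The kernel of $H_\Lambda$ is $Q(\ket0_\Lambda\otimes\text{anything})$. The \emph{gap} of $H_\Lambda$ is its smallest nonzero eigenvalue.

\begin{defn}[Locally gapped path]\label{def:path}
A path consists of continuously differentiable gates $Q_g(s)$, $s\in[0,1]$, with $Q_g(0)$ unitary and with $Q_g$, $Q_g^{-1}$ and $\partial_sQ_g$ bounded in norm by $J$. It is locally gapped if there is a constant $\gamma>0$ with the following property. For all $v$ and $r$, there is a set $\Lambda$ of qudits, containing those in $B_r(v)$ and contained in $B_{r+1}(v)$, such that $H_\Lambda(s)$ has gap at least $\gamma$ for all $s$. The endpoint of the path is $Q(1)\ket0$.
\end{defn}

An injective PEPS with well-conditioned tensors is a circuit state. Up to on-site isometries it equals $\bigotimes_vR_v\ket\Phi$, where $\Phi$ is a product of maximally entangled pairs and $\|R_v^{\pm1}\|\le J$. If $\Lambda$ consists of the pairs inside a box, then $H_\Lambda$ is bounded above and below by constant multiples of the usual parent Hamiltonian on that box with open boundaries. Definition~\ref{def:path} is therefore the trivial phase of Ref.~\cite{SPC}, with the gap required on open boxes and with general circuit states allowed along the path.

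\section{From a gap to loop decay}\label{sec:suff}

\subsection{Intuition: from MPS to PEPS}

In one dimension, blocking an injective matrix product state drives its transfer matrix to rank one, and BP becomes accurate. In higher dimensions a block has correlations along its boundary and around its corners, however large it is. One can instead approximate the state by a shallow unitary circuit. But a fixed circuit leaves a fixed error, which no cluster correction on that circuit can remove.

We trade this error for a small loss of unitarity. Call $W$ an \emph{$\varepsilon$-isometry} if $e^{-\varepsilon}\le W^\dagger W\le e^{\varepsilon}$. Changing one gate multiplies $\psi$ by a local operator $Y$, which need not be close to unitary. Let $P$ project onto the ground space of a large ball around $Y$. If these ground states are locally indistinguishable, then $PY^\dagger YP$ is close to a multiple of $P$. So $Y$, suitably rescaled, is almost an isometry on the range of $P$. Since $\psi$ lies \emph{exactly} in that range, we may redefine $Y$ on the complement at no cost.

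\subsection{Layered networks}

\begin{defn}[Layered representation]
Fix a proper coloring $h:G\to\{1,\dots,q\}$ and orient each bond towards its higher color. A representation is $\eta$-layered if every tensor is an $\eta$-isometry from its incoming bonds to its physical leg and outgoing bonds.
\end{defn}

\begin{prop}[Exact re-encoding]\label{prop:encode}
For every $\eta>0$, the endpoint of a locally gapped path has a bounded $\eta$-layered representation. Given the path, the tensors and the overall scalar are obtained by $O(N)$ operations on matrices of constant size.
\end{prop}

The bond dimension grows faster than any power of $1/\eta$ in this construction. A bound on the loops is therefore useful only if it does not involve $D$.

\begin{prop}[BP on layered networks]\label{prop:bp}
There are $\eta_0,b,C>0$, depending only on $\nu$, such that every $\eta$-layered PEPS with $\eta\le\eta_0$ has the following properties, whatever its bond dimension.
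\begin{enumerate}
\item[(i)] It has exactly one positive fixed point. Parallel message passing from any positive definite messages reaches it with error $O(2^{-t})$ after $t\ge q$ rounds.
\item[(ii)] This fixed point has uniform $c$-decay with buffer $q$, where $c=b^{-1}\log(1/\eta)-C$.
\end{enumerate}
\end{prop}

\subsection{Convergence and algorithmic implications}

Combining the two propositions gives the first half of our main result.

\begin{theorem}[A gapped path implies loop decay]\label{thm:suff}
For every $c>0$, the endpoint of a locally gapped path has a bounded representation with a unique positive fixed point. Message passing converges to it geometrically from any positive definite start, and it has uniform $c$-decay with buffer $q$.
\end{theorem}

\begin{corollary}[Polynomial-time contraction]\label{cor:alg}
Given a locally gapped path with endpoint $\psi$, cluster-corrected BP computes $\langle\psi|\psi\rangle$ to relative error $\delta$. It also computes the expectation of any Hermitian $O$ with $\|O\|\le1$, supported on $O(\log N)$ sites, to additive error $\delta$. Both take $\mathrm{poly}(N/\delta)$ operations on matrices of constant size, in every fixed dimension $\nu$.
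\end{corollary}

For injective PEPS there is also a criterion that needs no path. It is a converse to the clustering theorem of Ref.~\cite{MSTA}, in which clustering is required in ratio form and for all partial PEPS.

\begin{theorem}[Strong clustering implies loop decay]\label{thm:mix}
Let $\psi=\bigotimes_vR_v\ket\Phi$ with $\|R_v^{\pm1}\|\le J$. For $X\subseteq V$, let $\ev{\cdot}^X$ denote expectations in the normalized state $\bigotimes_{v\in X}R_v\ket\Phi$. Suppose that
\begin{equation}\label{eq:mix}
\big|\ev{OO'}^X-\ev{O}^X\ev{O'}^X\big|\le\varepsilon(r)\,\|O\|\,\ev{O'}^X
\end{equation}
for all $X$, all $O$ on a single site $v$, and all $O'\ge0$ outside $B_r(v)$, where $r^\nu\varepsilon(r)\to0$. Then $\psi$ has a bounded $\eta$-layered representation for every $\eta>0$, and the conclusion of Theorem~\ref{thm:suff} holds.
\end{theorem}

\section{From loop decay to a gap}\label{sec:nec}

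\subsection{Adding one cell}

We now start from an arbitrary representation, with no injectivity or layering. Set
\[
c_1=\log(16e\Delta^2).
\]
Uniform decay implies that adding one cell to a subnetwork hardly changes the state far away, even in relative terms.

\begin{prop}[Relative locality]\label{prop:local}
Assume uniform $c_1$-decay with buffer $\kappa$. For every set $A$ of cells and every $y\in A$, we have $\frac12\le Z_A/Z_{A\setminus y}\le\frac32$. If $O\ge0$ acts on $X\subseteq A$ and $\rho(y):=\dist_G(y,X)-\kappa-1\ge1$, then
\[
|\ev O_A-\ev O_{A\setminus y}|\le e^{-\rho(y)}\,\ev O_{A\setminus y}.
\]
\end{prop}

It follows that $\psi_A$ is obtained from $\psi_{A\setminus y}$ exactly by a nearly unitary gate around $y$. We can then grow the whole state one cell at a time.

\begin{theorem}[Loop decay implies a gapped path]\label{thm:nec}
Suppose $\psi$ has a bounded representation with a positive fixed point that has uniform $c_1$-decay with a constant buffer. Then, after adding ancillas, $\psi$ is the endpoint of a locally gapped path, up to a scalar. Moreover, $\psi$ itself is the unique ground state of a finite-range frustration-free Hamiltonian with bounded terms and a constant gap.
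\end{theorem}

\subsection{The domain of belief propagation}

\begin{theorem}[Characterization]\label{thm:equiv}
For a family of states on $\nu$-dimensional boxes or tori, the following are equivalent. In each statement $\psi$ is taken up to a scalar, and ancillas may be added.
\begin{enumerate}
\item[(A)] $\psi$ is the endpoint of a locally gapped path.
\item[(B)] For every $\eta>0$, $\psi$ has a bounded $\eta$-layered representation.
\item[(C)] For every $c>0$, $\psi$ has a bounded representation with a unique positive fixed point, which attracts all positive definite messages and has uniform $c$-decay with a constant buffer.
\item[(D)] $\psi$ has a bounded representation with some positive fixed point that has uniform $c_1$-decay with a constant buffer.
\end{enumerate}
\end{theorem}

Here (A)$\Rightarrow$(B) is Proposition~\ref{prop:encode}, (B)$\Rightarrow$(C) is Proposition~\ref{prop:bp}, (C)$\Rightarrow$(D) is immediate, and (D)$\Rightarrow$(A) is Theorem~\ref{thm:nec}. In particular, if one representation has a fixed point as in (D), then another has a good fixed point that message passing is guaranteed to find.

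Criticality is not the only obstruction to (D).

\begin{corollary}[Topological obstruction]\label{cor:topo}
Suppose a state orthogonal to $\psi$ has the same reduced states as $\psi$ on all sets of diameter at most $m$. Then any representation of $\psi$ with uniform $c_1$-decay and buffer $\kappa$ has $L\ge m/C$, whatever its bond dimension. Here $C$ depends only on $\nu$ and $\kappa$.
\end{corollary}

For any toric-code ground state on an $n\times n$ torus, $m$ is of order $n$. The cells must then be comparable to the whole system, although the correlation length is zero.

\section{Illustration: the confusion regime}\label{sec:ising}

Consider the Ising PEPS \cite{VWPC} on boxes in dimension $\nu\ge2$,
\begin{equation}\label{eq:ising}
\ket{\psi_\beta}=\exp\Big(\frac\beta2\sum_{\langle uv\rangle}S_z^uS_z^v\Big)\ket{+}^{\otimes N},\qquad\beta\ge0,
\end{equation}
where $S_z$ and $S_x$ are Pauli operators. Its norm is proportional to the classical Ising partition function, with critical point $\beta_c$. On the square lattice, message passing on the Ising network breaks the symmetry spuriously for $\frac12\log2<\beta<\beta_c=\frac12\log(1+\sqrt2)$ \cite{MSTA}. Re-encoding removes this regime completely.

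\begin{theorem}[Sharp threshold for the Ising PEPS]\label{thm:ising}
For every $\nu\ge2$, the family $\psi_\beta$ satisfies (A)--(D) if and only if $\beta<\beta_c$. For $\beta<\beta_c$ no ancillas are needed.
\end{theorem}

\section{Discussions}\label{sec:disc}

Once the tensors may be changed, uniform loop decay becomes a property of the state, and that property is the existence of a locally gapped path from a trivial state. For such states the fixed-point problem of Ref.~\cite{MSTA} can be solved by local preprocessing, provided the path is known.

The results have limits. The bond dimension is independent of $N$, but it is of size $\exp O(L^\nu)$, and $L$ is a large constant depending on the gap. We make no claim of practical efficiency, or of convergence on the original tensors. The path must consist of circuit states and must be gapped on open boxes. We do not treat states that are only approximated by PEPS, such as the transverse-field Ising ground state. The implication (D)$\Rightarrow$(A) uses the full uniformity of Definition~\ref{def:decay}.

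Two questions seem natural. One is whether a truncated version of the re-encoding improves BP at moderate bond dimension. The other is whether an analogous characterization holds in topological phases, when the rank-one BP vacuum is replaced by a string-net fixed point.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

\section{Preliminaries: nearly unitary circuits}

The parameters of $\varepsilon$-isometries add under products and tensor products. The first lemma is a form of Douglas's factorization lemma \cite{Douglas}. It plays the role of Uhlmann's theorem, but leaves no error.

\begin{lemma}\label{lem:exact}
Let $\varphi,\varphi'\in\mathcal H_1\otimes\mathcal H_2$ have reduced operators $\varrho,\varrho'$ on $\mathcal H_2$ with $e^{-\varepsilon}\varrho\le\varrho'\le e^{\varepsilon}\varrho$. Then $\varphi'=(W\otimes1)\varphi$ for an $\varepsilon$-isometry $W$ on $\mathcal H_1$.
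\end{lemma}

\begin{proof}
View the two vectors as maps $M,M':\mathcal H_2^*\to\mathcal H_1$. The hypothesis says that $e^{-\varepsilon}\|M\xi\|^2\le\|M'\xi\|^2\le e^{\varepsilon}\|M\xi\|^2$ for all $\xi$. So $M\xi\mapsto M'\xi$ is a well-defined bijective $\varepsilon$-isometry from $\ran M$ to $\ran M'$. Extend it by a unitary between the orthogonal complements, which have equal dimension.
\end{proof}

A circuit has \emph{range} $\ell$ if every gate in the backward light cone of any site $v$ is supported in $B_\ell(v)$. Ranges add under composition.

Suppose each gate carries a site label $v$ and is supported in $B_r(v)$, and suppose we may choose the order of the gates. Partition $V$ into $(2r+1)$-cells, and order the gates by the color of the cell containing their label. We call this order a \emph{sweep}. Gates from different cells of one color have disjoint supports. Each color therefore contributes one layer of blocks of diameter $O(r)$, so a sweep has range $O(r)$.

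\begin{lemma}[Regrouping]\label{lem:group}
Let $\psi$ be produced from $\ket0$ by a circuit of range $\ell$ whose gates are $\varepsilon$-isometries. Suppose each gate is labelled by a site in its support, with at most $m$ gates per site. Then $\psi$ has an $\eta$-layered representation with
\[
L=2\ell+1,\qquad \eta=m(3L)^\nu\varepsilon,\qquad D\le e^{O(L^\nu)}.
\]
\end{lemma}

\begin{proof}
The \emph{cone} of a cell is the set of gates in the backward light cones of its sites. Every gate lies in some cone. Distinct cells of equal color are more than $2\ell$ apart, so their cones have disjoint supports. Assign each gate to the cell of lowest color whose cone contains it.

If $g$ precedes $g'$ and their supports overlap, then every cone containing $g'$ contains $g$. Hence either $g$ is assigned to a lower color than $g'$, or both are assigned to the same cell. The circuit therefore equals the product, in order of increasing color, of blocks $W_x$. Here $W_x$ is the ordered product of the gates assigned to $x$, regarded as acting on the cell $x$ and on the supports of these gates. It is supported within distance $\ell$ of $x$ and contains at most $m(3L)^\nu$ gates.

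Every gate touching a site of $x$ lies in the cone of $x$. So the wire of that site passes through blocks of increasing color and ends at $W_x$. Consecutive blocks on a wire belong to cells at most $2\ell$ apart, and these cells are adjacent. Let the bond from $x$ to $y$ consist of the wires that run from $W_x$ directly to $W_y$. Let $T_x$ be $W_x$ with $\ket0$ inserted on the wires that start there. This is the required representation.
\end{proof}

\section{Exact re-encoding}

We use the spectral flow theorem \cite{HastingsWen,BMNS} in the following form. Let $H(t)\ge0$, $t\in[0,2]$, be a piecewise continuously differentiable family of finite-range lattice Hamiltonians, whose terms and their derivatives are uniformly bounded. Suppose the kernel has constant dimension and the gap is at least $\gamma/2$. Then the kernel projectors satisfy $P(2)=UP(0)U^\dagger$ for a unitary $U$ with the following property. For every $O$ supported in $B_{\ell_0}(v)$ and every $r\ge2\ell_0$, there is an $O'$ supported in $B_{r/2}(v)$ such that
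\begin{equation}\label{eq:flow}
\|U^\dagger OU-O'\|\le C_k\,r^{-k}\|O\|\qquad\text{for all }k .
\end{equation}
The constants $C_k$ depend only on $k,\nu,\gamma,\ell_0$ and the bounds on the terms.

\begin{proof}[Proof of Proposition~\ref{prop:encode}]
Constants in this proof depend on the constants of the path, but not on $N$ or $r$. Give each gate its own parameter $\theta_g\in[0,1]$, and define $\psi_\theta$ and $H_\Lambda(\theta)$ accordingly. Label each gate by a site in its support. Fix a large radius $r$.

\emph{Step 1: local indistinguishability.} Let $\Lambda$ be the set provided by Definition~\ref{def:path} for $B_r(v)$. If $|\theta_g-s|\le1/M$ for all $g$, then
\[
\|H_\Lambda(\theta)-H_\Lambda(s)\|\le Cr^\nu/M .
\]
Choose an integer $M=O(r^\nu)$ that makes this at most $\gamma/2$. The dimension of the kernel does not depend on $\theta$. By Weyl's inequality, $H_\Lambda(\theta)$ then has gap at least $\gamma/2$.

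Run the given path from $0$ to $s$, and then interpolate linearly to $\theta$. The spectral flow theorem applies to this concatenation. Since $Q(0)$ is unitary, $P(0)=Q(0)\ket0\bra0_\Lambda Q(0)^\dagger$. The operator $Q(0)^\dagger O'Q(0)$ is supported in $B_{r/2+\ell_0}(v)\subseteq B_r(v)$, so $P(0)O'P(0)$ is a multiple of $P(0)$. Let $P$ project onto $\ker H_\Lambda(\theta)$. By \eqref{eq:flow}, for every $O$ supported in $B_{\ell_0}(v)$ there is a scalar $\lambda$ with
\begin{equation}\label{eq:li}
\|POP-\lambda P\|\le C_k\,r^{-k}\|O\| .
\end{equation}

\emph{Step 2: changing one gate.} Let $\theta$ be as in Step 1, and let $\theta'$ differ from $\theta$ only at one gate, with label $v$. Then $\psi_{\theta'}=Y\psi_\theta$, where $Y=Q_{\theta'}Q_\theta^{-1}$ is supported in $B_{\ell_0}(v)$ and $\|Y^{\pm1}\|\le C$. Let $\lambda\ge C^{-2}$ be the smallest eigenvalue of $PY^\dagger YP$ on $\ran P$. By \eqref{eq:li},
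\[
P\le\lambda^{-1}PY^\dagger YP\le(1+C_k'r^{-k})P .
\]
Both $P$ and $Y$ act in $B_{r+1+\ell_0}(v)$. On the Hilbert space of this ball, define $W$ to be $\lambda^{-1/2}Y$ on $\ran P$, and to be any unitary from $(\ran P)^\perp$ onto $(Y\ran P)^\perp$ on the complement. Then $W$ is a $C_k'r^{-k}$-isometry. Since $P\psi_\theta=\psi_\theta$, we have the exact identity
\[
W\psi_\theta=\lambda^{-1/2}\psi_{\theta'} .
\]

\emph{Step 3: traversing the path.} Start with the unitary circuit $Q(0)$. For $j=0,\dots,M-1$, move all parameters from $j/M$ to $(j+1)/M$, one at a time, in the order of a sweep. Every intermediate $\theta$ is covered by Step 1 with $s=j/M$. The resulting circuit produces a known multiple of the endpoint. It has range $O(Mr)=O(r^{\nu+1})$ and $O(M)$ gates per site. Lemma~\ref{lem:group} gives a layered representation with
\[
\eta=O\big(C_k'\,r^{\nu(\nu+2)-k}\big).
\]
Take $k=\nu(\nu+2)+1$, and let $r$ be a sufficiently large constant. There are $O(N)$ gates $W$, and each is computed from matrices on a ball of constant radius.
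\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Prepare $\Phi$ by a shallow unitary circuit, and add the operators $R_v$ in the order of a sweep. Let $v\notin X$ and put $O=R_v^\dagger R_v$. For $O'\ge0$ outside $B_r(v)$ we have $\ev{O'}^{X\cup v}=\ev{OO'}^X/\ev O^X$. By \eqref{eq:mix},
\[
\big|\ev{O'}^{X\cup v}-\ev{O'}^X\big|\le J^4\varepsilon(r)\,\ev{O'}^X .
\]
For large $r$, Lemma~\ref{lem:exact} gives a $2J^4\varepsilon(r)$-isometry on $B_r(v)$ that maps one normalized state exactly to the next. The resulting circuit has range $O(r)$ and $O(1)$ gates per site. Lemma~\ref{lem:group} gives $\eta=O(r^\nu\varepsilon(r))$, which tends to zero. Now apply Proposition~\ref{prop:bp}.
\end{proof}

\section{Belief propagation on layered networks}

This section proves Proposition~\ref{prop:bp}. All constants depend only on $\nu$.

\subsection{The fixed point}

Consider an edge $e$ oriented from $x$ to $y$. Write the forward message as a density matrix $\sigma_e$. Write the backward message as an operator $E_e$ whose eigenvalues have mean one. The updates are
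\begin{align}
\sigma_e&\propto\tr_{\text{all but }e}\Big[\Big(\bigotimes_{f\in\mathrm{out}(x)\setminus e}E_f\Big)\,T_x\Big(\bigotimes_{g\in\mathrm{in}(x)}\sigma_g\Big)T_x^\dagger\Big],\label{eq:fw}\\
E_e&\propto\tr_{\mathrm{in}(y)\setminus e}\Big[\Big(\bigotimes_{g\in\mathrm{in}(y)\setminus e}\sigma_g\Big)\,T_y^\dagger\Big(\bigotimes_{f\in\mathrm{out}(y)}E_f\Big)T_y\Big].\label{eq:bw}
\end{align}
Let $\omega(E)$ be the logarithm of the condition number of $E>0$. For arbitrary density matrices $\sigma_g$, the update \eqref{eq:bw} gives
\[
\omega(E_e)\le2\eta+\sum_{f\in\mathrm{out}(y)}\omega(E_f).
\]
Let $\mathcal K$ be the compact set of messages satisfying $\omega(E_e)\le2\eta(\Delta+1)^{q-h(y)}$ on every edge $e$, where $y$ is the head of $e$. The update preserves $\mathcal K$. By downward induction on the color, any positive definite start enters $\mathcal K$ within $q$ rounds, and every positive fixed point lies in $\mathcal K$.

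On $\mathcal K$ we have $\|E_e-1\|=O(\eta)$. The right sides of \eqref{eq:fw} and \eqref{eq:bw} are multilinear maps of norm $O(1)$, if the $\sigma$'s are measured in trace norm and the $E$'s in operator norm. Their normalizing factors are $1+O(\eta)$. Moreover $T_y^\dagger(\bigotimes_fE_f)T_y=1+O(\eta)$, and the identity contributes nothing when unit-trace $\sigma_g$ are varied. So the differences between the updates of two points of $\mathcal K$ satisfy
\begin{align*}
\|\delta\sigma_e\|_1&\le C\Big(\max_{g\in\mathrm{in}(x)}\|\delta\sigma_g\|_1+\max_{f\in\mathrm{out}(x)}\|\delta E_f\|\Big),\\
\|\delta E_e\|&\le C\Big(\eta\max_{g\in\mathrm{in}(y)}\|\delta\sigma_g\|_1+\max_{f\in\mathrm{out}(y)}\|\delta E_f\|\Big),
\end{align*}
with $C\ge1$. Put $K=4C$ and use the norm
\[
\max_{e=(x\to y)}\ \max\big(K^{-h(x)}\|\delta\sigma_e\|_1,\ K^{h(y)}\|\delta E_e\|\big).
\]
Colors increase strictly along edges. The first inequality therefore contracts this norm by $2C/K$, and the second by $C(\eta K^{2q}+1/K)$. Both factors are at most $1/2$ when $\eta\le K^{-2q-1}$. Banach's theorem proves (i).

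\subsection{Decay of loops and strings}

Normalize the fixed point as in Section~\ref{sec:setup}, keeping $\tr\sigma_e=1$. This rescales each $E_e$ and $T_x$ by $1+O(\eta)$. As a map from the tail of $e$ to its head, the BP projector is $\Pi_e(\varrho)=\tr(E_e\varrho)\,\sigma_e$.

Fix $A$, $F$ and $O\ge0$ as in Definition~\ref{def:decay}, with $\kappa=q$. Absorb each bond carrying $\Pi$ into its endpoints. That is, feed a purification of $\sigma_e$ into its head, apply $E_e^{1/2}$ at its tail, and count the new open indices as physical. The tensors remain $O(\eta)$-isometries. What is left is an acyclic directed graph on $A\cup V(F)$, whose edges are $F$ and the edges inside $A$.

Let $R$ be the set of vertices reachable from $V(F)$ in this graph, including $V(F)$ itself. Directed paths have length less than $q$, so $R$ does not meet the support of $O$. Let $b=(\Delta+1)^{q+2}$. This bounds both the number of vertices and the number of edges within distance $q$ of a vertex. In particular $|R|\le2b|F|$.

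No edge leads from $R$ to $A\setminus R$. Contract the tensors of $A\setminus R$ to a vector $\varphi$, and put
\[
\tau=\tr_{\rm phys}\big(O\ket\varphi\bra\varphi\big)\ge0 .
\]
This is an operator on the bonds entering $R$. The same $\tau$ occurs in $Z_A(O)$, where it is acted on by the tensors of $\psi_A$ in $R\cap A$. These are $O(\eta)$-isometries, so for small $\eta$,
\begin{equation}\label{eq:lower}
Z_A(O)\ge2^{-|R|}\tr\tau .
\end{equation}

To obtain $Z_{A,F}(O)$, apply to $\tau$, in order of color, the maps $\varrho\mapsto\tr_{\rm phys}T_x\varrho T_x^\dagger$ for $x\in R$ and the maps $\mathrm{id}-\Pi_e$ for $e\in F$. Split each map into a main part and a remainder of diamond norm at most $\alpha=O(\eta)\le1$. At a vertex, the main part is the channel given by the isometry in the polar decomposition of $T_x$. At an edge it is $\mathrm{id}-\sigma_e\tr$, which has diamond norm at most $2$. Expanding gives $2^{|R|+|F|}$ terms.

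We claim that a term vanishes if some $e\in F$ has no remainder at $e$ or downstream of $e$. Among $e$ and the edges of $F$ downstream of it, choose $e'$ with the highest head. No edge of $F$ lies downstream of $e'$. The vertices downstream of $e'$ can be applied last. They are channels whose outputs are all eventually traced out, so together they simply trace out their inputs. One of these inputs is the bond $e'$, and $\tr\circ(\mathrm{id}-\sigma_{e'}\tr)=0$. This proves the claim.

One remainder lies at, or downstream of, at most $b$ edges. Each surviving term therefore has at least $|F|/b$ remainders, and
\[
|Z_{A,F}(O)|\le2^{|R|+2|F|}\,\alpha^{|F|/b}\,\tr\tau\le\big(2^{4b+2}\alpha^{1/b}\big)^{|F|}Z_A(O),
\]
where we used \eqref{eq:lower}. This proves (ii). \hfill$\square$

\section{Consequences of uniform decay}

We use that at most $\Delta^{2m}$ connected sets of $m$ edges contain a given vertex. Indeed, each such set is traced by a walk of length $2m$ from that vertex.

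\subsection{Relative locality}

The argument is a Kirkwood--Salsburg recursion, run with and without the observable.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By continuity we may assume that $O$ is positive definite. Let $A_0$ be the set of cells of $A$ within distance $\kappa+1$ of $X$. Consider any $A'$ with $A_0\subseteq A'\subseteq A$, and any $y\in A'\setminus A_0$. The cells in $X$ have the same open bonds in $A'$ as in $A$, so $Z_{A'}(O)$ is defined.

Start with $S=\{y\}$. Insert $\Pi+\Pi^\perp$ on each edge inside $A'$ that touches $S$. Add to $S$ every endpoint of an excited edge that is not in $A_0$, and repeat until $S$ stops growing. This gives
\begin{equation}\label{eq:explore}
Z_{A'}(O)=Z_{A'\setminus y}(O)+\sum_{F\ne\emptyset}Z_{A'\setminus S,\,F}(O),\qquad S=V(F)\setminus A_0 .
\end{equation}
Each $F$ in the sum is connected and contains $y$, and each of its edges has an endpoint in $S$. Hence $V(F)$ is at distance greater than $\kappa$ from $X$, and \eqref{eq:decay} applies. Writing $m=|F|$, we have $|S|-1\le m$.

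Put
\[
\zeta_O(A',y)=\frac{Z_{A'}(O)}{Z_{A'\setminus y}(O)},\qquad z_F(O)=\frac{Z_{A'\setminus S,F}(O)}{Z_{A'\setminus S}(O)} .
\]
Enumerate $S\setminus y$ as $y_1,y_2,\dots$, and let $A_j=A'\setminus\{y,y_1,\dots,y_{j-1}\}$. Then \eqref{eq:explore} becomes
\begin{equation}\label{eq:rec}
\zeta_O(A',y)=1+\sum_{F\neq\emptyset}z_F(O)\prod_{j=1}^{|S|-1}\zeta_O(A_j,y_j)^{-1},\qquad|z_F(O)|\le e^{-c_1m}.
\end{equation}
Since $\sum_{m\ge1}(2\Delta^2e^{-c_1})^m<\frac12$, induction on $|A'|$ gives $\zeta_O\in[\frac12,\frac32]$. Apply this first with $O=1$ and $X=\emptyset$. It proves the first assertion and shows that every $Z_{A'}$ is positive. So the denominators above are also nonzero for general positive definite $O$.

Now compare $\zeta_O$ with $\zeta_1$, using the same $A_0$ in both recursions. Let
\[
\Theta=\max_{A',y}\,e^{\rho(y)}\,|\zeta_O(A',y)-\zeta_1(A',y)| .
\]
If $F$ avoids $A_0$, the network factorizes and $z_F(O)=z_F(1)$. Since $\rho(y_j)\ge\rho(y)-m$, the two products in \eqref{eq:rec} then differ by at most $m2^{m+1}e^{m-\rho(y)}\Theta$. If $F$ meets $A_0$, then $m\ge\rho(y)$, and the two terms differ by at most $2^{m+1}e^{-c_1m}$. As $2e\Delta^2e^{-c_1}=\frac18$, we obtain
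\[
\Theta\le\Theta\sum_{m\ge1}2m\,8^{-m}+2\sum_{m\ge1}8^{-m}=\frac{16}{49}\Theta+\frac27 .
\]
Thus $\Theta<\frac12$. Finally, $\ev O_A/\ev O_{A\setminus y}=\zeta_O(A,y)/\zeta_1(A,y)$ and $\zeta_1\ge\frac12$.
\end{proof}

\subsection{Construction of the gapped path}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\emph{Step 1: an exact circuit.} Give each cell one ancilla for each incident bond. Embed every normalized $\psi_A$ in this enlarged space by storing its open indices in the ancillas and putting all unused qudits in $\ket0$. Then $\psi_\emptyset=\ket0$, and $\psi_G$ is $\psi$ with ancillas added.

Fix $r\ge\kappa+1$ and put $\varepsilon=2e^{\kappa-r}$. By Proposition~\ref{prop:local}, the reduced states of $\psi_A$ and $\psi_{A\setminus y}$ outside the $G$-ball of radius $r$ around $y$ bound each other up to a factor $e^{\varepsilon}$. Lemma~\ref{lem:exact} gives an $\varepsilon$-isometry $W_y$ on that ball with $\psi_A=W_y\psi_{A\setminus y}$.

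By greedy coloring, split the cells into $p=(4r+1)^\nu$ classes, such that cells in one class are more than $2r$ apart in $G$. Add the cells class by class. This writes $\psi_G=Q\ket0$ with $p$ layers of invertible gates.

\emph{Step 2: the path.} Let $W_y=U_y|W_y|$ be the polar decomposition, and set $W_y(s)=U_y|W_y|^s$. The gates and their inverses stay within $O(\varepsilon)$ of their values at $s=0$. Each light cone contains $\mathrm{poly}(r)$ gates. Hence, for large $r$,
\[
\|a_i(s)-a_i(0)\|\le\delta:=\mathrm{poly}(r)\,e^{-r}\le1 .
\]
The $a_i(0)$ are commuting orthogonal projectors. The support of each $a_i$ meets at most $n=\mathrm{poly}(r)$ other supports, where the polynomial depends on the constant $L$.

\emph{Step 3: the gap.} Suppose an idempotent $f$ is within $\delta$ of an orthogonal projector. The orthogonal projector onto $\ran f$ is at distance $\|f-f^\dagger\|\le2\delta$ from $f$, and hence within $3\delta$ of the given projector.

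Let $P_i$ project onto $\ker a_i(s)$, and let $P_{ij}$ project onto $\ker a_i(s)\cap\ker a_j(s)$. Apply the preceding remark to $1-a_i$, to $1-a_j$, and to their product, which is within $3\delta$ of its value at $s=0$. This gives
\[
\|P_iP_j-P_{ij}\|\le15\delta .
\]
Put $h_i=1-P_i$. Any two orthogonal projectors satisfy $h_ih_j+h_jh_i\ge-\|P_iP_j-P_{ij}\|(h_i+h_j)$ \cite[Lemma 6.3]{FNW}, and the left side is nonnegative when the supports are disjoint. For every set $\Lambda$ of qudits, it follows that
\[
\Big(\sum_{i\in\Lambda}h_i\Big)^2\ge(1-15n\delta)\sum_{i\in\Lambda}h_i .
\]
Choose the constant $r$ so large that $15n\delta\le\frac12$. Since $a_i$ is idempotent, $a_i^\dagger a_i\ge h_i$, and the two operators have the same kernel. So every $H_\Lambda(s)$ has gap at least $\frac12$, and the path is locally gapped.

For the last assertion, take $\Lambda$ to be all qudits and $s=1$. Taking the $\ket0$ expectation of each term on the ancillas gives a finite-range frustration-free Hamiltonian on the original qudits. It annihilates $\psi$ and is at least $\frac12$ on $\psi^\perp$.
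\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:topo}]
We use the indistinguishability argument of Ref.~\cite{BHV}. Run Step 1 above with $r=\kappa+1$, which needs no bound on $D$. The resulting $a_i$ have supports of diameter at most $CL$, and their joint kernel is spanned by $\psi\otimes\ket0$. Let $\psi'$ be the orthogonal state. If $CL\le m$, then each $a_i^\dagger a_i$ has expectation zero in $\psi'\otimes\ket0$. This forces $\psi'\propto\psi$, a contradiction.
\end{proof}

\subsection{The algorithm}

We use the following result on cluster expansions \cite{MidhaZhang,HPR}. There is a $c_0$, depending only on $\Delta$, with this property. If $|Z_{\emptyset,F}|\le e^{-c_0|F|}$ for all $F$ and $D$ is constant, then the cluster expansion truncated at order $O(\log(N/\delta))$ approximates $\log Z_A$ within $\delta$, for any $A$, in time $\mathrm{poly}(N/\delta)$.

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
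Apply Theorem~\ref{thm:suff} with $c=\max(c_0,c_1)$. A diagram on $m$ cells costs $e^{O(m)}$ to evaluate, and it amplifies errors in the messages by at most $e^{O(m)}$. So $O(\log(N/\delta))$ rounds of message passing suffice for all the diagrams we use. The norm is $Z_G$ times the known normalizing factors.

For an observable $O$, let $A$ be the $(\kappa+1)$-neighborhood of its support in $G$, so that $|A|=O(\log N)$. Insert $\Pi+\Pi^\perp$ on all edges not inside $A$, and sum over the excited components that do not touch $A$. This gives
\[
\ev O_G=\sum_FZ_{A,F}(O)\,\frac{Z_{G\setminus(A\cup V(F))}}{Z_G},
\]
where every component of $F$ touches $A$. There are at most $2^{|A|+m}\Delta^{2m}$ such sets with $m$ edges. By Proposition~\ref{prop:local}, the ratio is at most $2^{|A|+m}$. Applying \eqref{eq:decay} to the positive and negative parts of $O$ gives $|Z_{A,F}(O)|\le e^{-cm}(3/2)^{|A|}$.

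The terms with $m$ edges therefore have total modulus at most $6^{|A|}e^{-m}$. Truncate at $m=O(\log(N/\delta))$. This leaves polynomially many terms. Evaluate each $Z_{A,F}(O)$ directly, and each ratio by the cluster expansion.
\end{proof}

\section{The Ising PEPS}

We use two facts about the nearest-neighbor Ising ferromagnet. First, its susceptibility is finite exactly when $\beta<\beta_c$ \cite{ABF}. Second, the log-Sobolev constant of Glauber dynamics on any finite set, in any external field, has a positive lower bound depending only on $\nu$, $\beta$ and an upper bound for the zero-field susceptibility on $[0,\beta]$ \cite{BD}.

Boundary conditions act as external fields, and finite-volume susceptibilities are bounded by the infinite-volume one. So for each $\beta<\beta_c$ there is a $\gamma>0$ such that
\begin{equation}\label{eq:poincare}
\frac14\sum_{v\in\Lambda}\mathbb E\,|f(z)-f(z^v)|^2\ge\gamma\operatorname{Var}(f).
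\end{equation}
This holds for the Gibbs measure on every finite $\Lambda$, with every boundary condition, at every inverse temperature in $[0,\beta]$. Here $z^v$ is the configuration $z$ with the spin at $v$ flipped.

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Let $\beta<\beta_c$. Let $Q(s)$ consist of Hadamard gates followed by the gates $\exp(s\beta S_z^uS_z^v/2)$. Then
\[
a_v(s)=\tfrac12\Big(1-e^{s\beta S_z^v\sum_{u\sim v}S_z^u}\,S_x^v\Big).
\]
Let $\pi$ be the Gibbs measure at inverse temperature $s\beta$, and write a vector as $\varphi(z)=f(z)\sqrt{\pi(z)}$. Then $(a_v\varphi)(z)=\frac12\big(f(z)-f(z^v)\big)\sqrt{\pi(z)}$, so
\[
\bra\varphi H_\Lambda(s)\ket\varphi=\frac14\sum_{v\in\Lambda}\mathbb E_\pi|f(z)-f(z^v)|^2 .
\]
The vector $\varphi$ is orthogonal to $\ker H_\Lambda(s)$ exactly when $f$ has conditional mean zero given the spins outside $\Lambda$. Conditioning on these spins and applying \eqref{eq:poincare} shows that the gap is at least $\gamma$. Thus (A) holds without ancillas, and Propositions~\ref{prop:encode} and \ref{prop:bp} add none.

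Conversely, suppose (D) holds. By Theorem~\ref{thm:nec}, $\psi_\beta$ with any ancillas added is a unique gapped ground state of a finite-range Hamiltonian, with constants independent of the box. Such a state has exponentially decaying connected correlations \cite{HK}. Since $\ev{S_z^u}=0$, the sum $\sum_v\ev{S_z^uS_z^v}$ is bounded uniformly in the box. The susceptibility is therefore finite, and $\beta<\beta_c$.
\end{proof}

\end{document}
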